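\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{\mathcal{X}_\star}
\newcommand{\eps}{\bar{\varepsilon}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\brox}{brox}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Convergence Rate of the\\ Inexact Broximal Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
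The Broximal Point Method (\textsf{BPM}) minimizes a convex function by repeatedly minimizing it over a ball.
Abdikarimova, Mahran and Richt\'arik showed that the values of the subproblems approach the optimum at a polynomial rate even if every iterate is perturbed by a fixed fraction of the radius.
We give a short, self-contained proof of their theorem, with the same exponent and constant.
The proof compares the solution of a subproblem with two points, each obtained by scaling toward one fixed minimizer.
Scaling the solution itself, by an inversion in a sphere, bounds the distance to that minimizer.
Scaling the previous solution gives the rate.
The argument needs no optimality conditions, no boundary or uniqueness property of the solution, and no estimate of a sum.
\end{abstract}

\section{Introduction}

The subject of this note is the convex program
\begin{equation}\label{eq:problem}
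  \min_{x\in\R^d}\phi(x),
\end{equation}
with a proper closed convex objective $\phi:\R^d\to\R\cup\{+\infty\}$ that attains its minimum.
We write $\phi_\star$ for the minimum value and $\Xs$ for the set of minimizers.

The Proximal Point Method solves \eqref{eq:problem} through quadratically penalized subproblems, and it tolerates summable errors in their solutions \citep{rockafellar}.
The \emph{Broximal Point Method} (\textsf{BPM}) of \citet{bpm} instead minimizes $\phi$ over a ball of radius $t$ around the current point.
With exact steps, its function values decrease geometrically \citep{carmon,bpm,sharper}.

\citet{amr} introduced \textsf{Inexact BPM}, in which each ball is centered at an arbitrary point within distance $\eps<t$ of the previous exact solution.
Their main result (Theorem~4.2 there) states that the exact solutions $y_N$ satisfy
\begin{equation}\label{eq:rate}
  \phi(y_N)-\phi_\star\le\Bigl(1+\frac{N\eps}{D_0}\Bigr)^{-(t-\eps)/\eps}\bigl(\phi(y_0)-\phi_\star\bigr),
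\end{equation}
where $D_0$ is the initial distance to $\Xs$.
Their proof, the only one we know of, begins with the geometry of an exact step.
It shows that the solution lies on the boundary of the ball, is unique, and satisfies an obtuse-angle optimality condition.
This leads to a recursion for the distance to $\Xs$.
A separate argument contracts the gap by a factor that depends on the trajectory, and the product of these factors is estimated through an integral.

We prove \eqref{eq:rate} from one comparison.
Put a minimizer at the origin and let $\phi_\star=0$.
If $0\le\lambda\le1$ and the ball contains $\lambda w$, then its solution $y$ satisfies $\phi(y)\le\lambda\phi(w)$.
Our main observation is that the choice $w=y$ replaces the entire analysis of an exact step.
If $x$ is the center of the ball and $\lambda=\norm{x}^2/\norm{y}^2$, then
\[
  \norm{\lambda y-x}^2=\lambda\norm{y-x}^2 .
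\]
A nonoptimal solution farther from the origin than $x$ would therefore be beaten by its own scaled copy.
A second use of the comparison, with $w$ equal to the previous solution, finishes the proof.

\textbf{Relation to earlier arguments.}
Comparison with a point on a segment toward a minimizer is the argument of \citet[Appendix~A]{carmon}.
Its use under perturbations, together with a linearly growing distance bound, is due to \citet{amr}, and we keep this outline.
Inversion in a sphere is classical \citep[Chapter~5]{coxeter}.
The closest precursor of our use of it is again in \citet[Appendix~A]{carmon}.
Having placed the solution on the boundary, they justify the obtuse angle by noting that the line to the minimizer would otherwise meet the ball twice.
Choosing scaling factors so that they telescope is also a known device; \citet[Theorem~3.1]{qian} use it, with a fixed comparison point, for a linearized broximal method.

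Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the theorem and its complete proof.
The remaining sections are not needed for that proof.
Section~\ref{sec:hitting} recovers the two distance-based hitting-time bounds of \citet{amr} by the same device, with proofs in Appendix~\ref{sec:proofs}.
Section~\ref{sec:example} shows that \eqref{eq:rate} fails for a non-Euclidean norm.

\section{Preliminaries}\label{sec:prelim}

The norm is Euclidean, and $B_t(x)$ is the closed ball with center $x$ and radius $t>0$.

\begin{assumption}\label{ass:convex}
The objective $\phi:\R^d\to\R\cup\{+\infty\}$ is a proper closed convex function with $\Xs\ne\emptyset$.
\end{assumption}

\begin{definition}[Broximal operator]
For $x\in\R^d$, let $\brox_\phi^t(x)=\argmin_{y\in B_t(x)}\phi(y)$.
\end{definition}

This set is nonempty because $\phi$ is lower semicontinuous and the ball is compact.

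\begin{definition}[\textsf{Inexact BPM}]
A \emph{run} with tolerances $\varepsilon_k\ge0$ is a pair of sequences satisfying
\begin{equation}\label{eq:run}
  y_0=x_0\in\dom\phi,\qquad
  y_{k+1}\in\brox_\phi^t(x_k),\qquad
  \norm{x_{k+1}-y_{k+1}}\le\varepsilon_k\qquad(k\ge0).
\end{equation}
We set $D_k=\dist(x_k,\Xs)$.
The \emph{hitting time} of the run is $K_t=\inf\{k\ge0:D_k\le t\}$, which may be infinite.
\end{definition}

Algorithm~2 of \citet{amr} performs the steps \eqref{eq:run} for $k<K_t$ and then freezes.
Its first $K_t$ steps can always be continued to a run, for instance by exact steps.
A bound for all runs and all $N$ therefore applies to their algorithm for all $N\le K_t$.

\section{Suboptimality bound under persistent errors}\label{sec:main}

\begin{assumption}[Errors below the radius]\label{ass:error}
There is a constant $\eps\in(0,t)$ such that $\varepsilon_k\le\eps$ for all $k\ge0$.
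\end{assumption}

We write $r=t-\eps$.
Note that $\norm{y_k-x_k}\le\eps$ for every $k$, including $k=0$.

\subsection{The theorem and its proof}

\begin{theorem}[{\citealp[Theorem~4.2]{amr}}]\label{thm:main}
Under Assumptions~\ref{ass:convex} and~\ref{ass:error}, every run with $D_0>0$ satisfies
\[
  \phi(y_N)-\phi_\star\le\Bigl(1+\frac{N\eps}{D_0}\Bigr)^{-r/\eps}\bigl(\phi(y_0)-\phi_\star\bigr)
  \qquad\text{for all }N\ge0.
\]
\end{theorem}

The original statement is the case $D_0>t$ and $N\le K_t$.

\begin{proof}
Translate so that $\phi_\star=0$ and a minimizer nearest to $x_0$ is the origin.
Then $\norm{x_0}=D_0$.
For $w\in\dom\phi$ and $\lambda\in[0,1]$, convexity gives $\phi(\lambda w)\le\lambda\phi(w)$, so by the definition of $y_{k+1}$,
\begin{equation}\label{eq:rule}
  \norm{\lambda w-x_k}\le t\quad\Longrightarrow\quad\phi(y_{k+1})\le\lambda\,\phi(w).
\end{equation}
Since $y_k\in B_t(x_k)$, the values $\phi(y_k)$ are nonincreasing and finite.
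We may assume $\phi(y_N)>0$.
Put $R_k=D_0+k\eps$.
We apply \eqref{eq:rule} twice for each $k<N$.

\emph{Take $w=y_{k+1}$.}
If $\norm{y_{k+1}}>\norm{x_k}$, then $\lambda=\norm{x_k}^2/\norm{y_{k+1}}^2<1$ satisfies
\begin{equation}\label{eq:inversion}
  \norm{\lambda y_{k+1}-x_k}^2
  =\lambda\norm{x_k}^2-2\lambda\langle x_k,y_{k+1}\rangle+\lambda\norm{y_{k+1}}^2
  =\lambda\norm{y_{k+1}-x_k}^2\le t^2,
\end{equation}
and \eqref{eq:rule} gives the contradiction $0<\phi(y_{k+1})\le\lambda\phi(y_{k+1})$.
Hence $\norm{x_{k+1}}\le\norm{y_{k+1}}+\eps\le\norm{x_k}+\eps$, and so $\norm{x_k}\le R_k$ by induction.

\emph{Take $w=y_k$} and $\lambda=(R_k/R_{k+1})^{r/\eps}$.
Bernoulli's inequality\footnote{For $u,p\ge0$ we have $(1+u)^{-p}\ge1-pu$, since the left side is convex in $u$ and the right side is its tangent at $0$.}
gives $\lambda=(1+\eps/R_k)^{-r/\eps}\ge1-r/R_k$, so
\[
  \norm{\lambda y_k-x_k}\le\lambda\norm{y_k-x_k}+(1-\lambda)\norm{x_k}\le\eps+r=t.
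\]
By \eqref{eq:rule}, $R_{k+1}^{r/\eps}\phi(y_{k+1})\le R_k^{r/\eps}\phi(y_k)$.
Therefore $R_N^{r/\eps}\phi(y_N)\le D_0^{r/\eps}\phi(y_0)$, which is the claim.
\end{proof}

\begin{remark}[Star-convex objectives]
Convexity was used only on segments ending at one minimizer $x_\star$.
The same proof thus covers every function that is star-convex about $x_\star$, on any real inner product space, provided the subproblems have solutions and $D_0$ is read as $\norm{x_0-x_\star}$.
For exact steps and differentiable star-convex functions, monotonicity of the distance is known from \citet[Theorems~4.1 and~5.3]{alignment}.
\end{remark}

\subsection{Discussion}

Table~\ref{tab:compare} sets the two proofs side by side, including the lemmas on which the original relies.

\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of the two proofs.} Lemma numbers refer to \citet{amr}.}
\label{tab:compare}
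\small
\begin{tabular}{p{0.17\textwidth}p{0.46\textwidth}p{0.26\textwidth}}
\toprule
\textbf{Task} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Control an exact step
& Boundary property, uniqueness, obtuse-angle inequality by a limit, decrease of the squared distance (Lemma~2.4)
& Identity \eqref{eq:inversion}\\
\addlinespace
Bound the distance
& Projection of each $x_k$ onto $\Xs$, recursion for $D_k$ (Lemma~3.1), transfer to $y_k$
& Triangle inequality for $\norm{x_k}$\\
\addlinespace
Decrease the gap
& Projection of each $y_k$ onto $\Xs$, use of $k<K_t$ to keep the comparison point on its segment, triangle inequality
& Bernoulli's inequality and the triangle inequality\\
\addlinespace
Accumulate
& Product bounded by an exponential, sum bounded by an integral
& The factors cancel\\
\bottomrule
\end{tabular}
\end{table}

The largest saving is in the first row.
The analyses of \citet{carmon}, \citet{bpm}, \citet{sharper} and \citet{amr} all locate the solution on the boundary and then use an optimality condition there, in the form of an angle or a subgradient.
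Identity \eqref{eq:inversion} holds wherever the solution lies in the ball, and it exhibits a better feasible point directly.

\section{Hitting-time guarantees}\label{sec:hitting}

The point $\lambda y_{k+1}$ in \eqref{eq:inversion} is the inverse of $y_{k+1}$ in the sphere of radius $\norm{x_k}$ about the origin.
When $\norm{x_k}>t$, one may use the radius $(\norm{x_k}^2-t^2)^{1/2}$ instead.
This inversion maps $B_t(x_k)$ to itself, and it gives the following bounds.

\begin{proposition}[{\citealp[Theorems~3.2 and~3.4]{amr}}]\label{prop:hitting}
Under Assumption~\ref{ass:convex}, every run has the following properties.
\begin{enumerate}
\item[(i)] If $\Sigma=\sum_{k\ge0}\varepsilon_k<\infty$ and $B_t(x_k)$ meets $\dom\phi$ for all $k<K_t$, then $K_t\le(D_0+\Sigma)^2/t^2$.
\item[(ii)] If $D_0>t$, $\varepsilon_k\le\eps$ for all $k$, and $\bar p=t^2-\eps^2-2\eps\sqrt{D_0^2-t^2}$ is positive, then $K_t\le D_0^2/\bar p$.
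\end{enumerate}
\end{proposition}

\section{A non-Euclidean illustration}\label{sec:example}

Identity \eqref{eq:inversion} is the only place where the proof of Theorem~\ref{thm:main} uses the inner product.
Some such step is necessary, because the theorem is false for the $\ell_\infty$ norm.
The cause is growth of the distance to the minimizer, which \citet[Section~2]{qian} exhibit for linearized steps.

Measure balls and distances in the $\ell_\infty$ norm on $\R^3$, and take
\[
  \phi(a,b,c)=\max\{6|a|,\,2|b|,\,|c|\},\qquad t=1.
\]
For a center with nonnegative coordinates, the minimum over the ball is attained by lowering each coordinate by $1$, stopping at $0$.
Comparing with these minima shows that the points
\[
  (2,2,2),\qquad(1,3,3),\qquad(0,2,4),\qquad(0,1,3)
\]
begin an error-free run, with values $12,6,4,3$ and distances $2,3,4,3$ to the minimizer.
Thus $K_t>3$ and $\phi(y_3)/\phi(y_0)=1/4$.
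The run satisfies Assumption~\ref{ass:error} for every $\eps\in(0,1)$.
As $\eps\to0$, however, the factor in \eqref{eq:rate} with $N=3$ and $D_0=2$ tends to $e^{-3/2}<1/4$.

\section{Conclusion}

The rate of \citet{amr} for \textsf{Inexact BPM} follows from two substitutions in the comparison \eqref{eq:rule}.
One is checked by expanding a square, and the other by Bernoulli's inequality and the triangle inequality.
Like the original theorem, the result concerns the exact solutions $y_k$ and gives no bound on the objective at the perturbed centers $x_k$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:hitting}}

Normalize as in the proof of Theorem~\ref{thm:main}, so that $\norm{x_0}=D_0$ and \eqref{eq:rule} holds.
Let $k<K_t$.
In both cases $B_t(x_k)$ meets $\dom\phi$.
In (i) this is assumed.
In (ii), $\bar p>0$ forces $\eps<t$, so the ball contains $y_k$, which lies in $\dom\phi$ by induction.
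The ball contains no minimizer, so $\norm{x_k}>t$, $y_{k+1}\ne0$, and $0<\phi(y_{k+1})<\infty$.

Set $\lambda=(\norm{x_k}^2-t^2)/\norm{y_{k+1}}^2>0$.
Expanding the square gives
\[
  \norm{\lambda y_{k+1}-x_k}^2-t^2=\lambda\bigl(\norm{y_{k+1}-x_k}^2-t^2\bigr)\le0 .
\]
If $\lambda<1$, then \eqref{eq:rule} with $w=y_{k+1}$ yields a contradiction.
Thus $\lambda\ge1$, which is the inequality of \citet[Theorem~8.1(ii)]{bpm}:
\begin{equation}\label{eq:square}
  \norm{y_{k+1}}^2\le\norm{x_k}^2-t^2 .
\end{equation}

(i) We add the remaining errors $E_k=\sum_{j\ge k}\varepsilon_j$ to the distance, a standard device for quasi-Fej\'er sequences (see \citealp{combettes}, for background).
Since $\norm{x_{k+1}}+E_{k+1}\le\norm{y_{k+1}}+E_k$ and $\norm{y_{k+1}}\le\norm{x_k}$, inequality \eqref{eq:square} gives
\[
  \bigl(\norm{x_{k+1}}+E_{k+1}\bigr)^2
  \le\norm{y_{k+1}}^2+2E_k\norm{y_{k+1}}+E_k^2
  \le\bigl(\norm{x_k}+E_k\bigr)^2-t^2 .
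\]
The nonnegative quantity $(\norm{x_k}+E_k)^2$ starts at $(D_0+\Sigma)^2$ and drops by at least $t^2$ at each step $k<K_t$.
Hence $K_t\le(D_0+\Sigma)^2/t^2$.

(ii) Here we follow \citet{amr}.
If $k<K_t$ and $\norm{x_k}\le D_0$, then \eqref{eq:square} gives
\[
  \norm{x_{k+1}}^2\le\bigl(\norm{y_{k+1}}+\eps\bigr)^2
  \le\norm{x_k}^2-t^2+2\eps\sqrt{D_0^2-t^2}+\eps^2
  =\norm{x_k}^2-\bar p .
\]
By induction, $0\le\norm{x_N}^2\le D_0^2-N\bar p$ for every finite $N\le K_t$.
Hence $K_t\le D_0^2/\bar p$.
\qed

\end{document}
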